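# Recovering multimodal data from the spectral flow on the manifold of SPD matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the inverse problem for the eigenvalue flow diagram of Katz, Lederman and Talmon. The diagram records the spectra along the geodesic between the diffusion kernels of two aligned datasets. It contains no eigenvectors, yet we prove that it determines the data. Suppose that $n\ge 3d^2$ samples are drawn from any density in an algebraic model of latent dimension $d$. Almost surely, the spectra at $d+1$ equally spaced points of the geodesic determine both point clouds and their alignment within the model, up to rigid motions and relabeling. The number $d+1$ depends neither on $n$ nor on the ambient dimensions, and $d-1$ spectra do not suffice. When only the leading eigenvalues are kept, we find the required number of generic points to within one. For kernels of arbitrary origin, a single trajectory generically determines the pair up to an orthogonal change of basis, which is false for the linear and log-Euclidean paths.

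## 1 Introduction

When two sensors observe the same system, the relation between their measurements is often as important as either set of measurements. Manifold learning describes each set by a symmetric and positive-definite (SPD) kernel matrix. The spectra of the two kernels say nothing about the alignment, since they do not change when one set is shuffled.

Katz, Lederman and Talmon [1] proposed to join the two kernels by a geodesic on the manifold of SPD matrices and to plot the logarithms of the eigenvalues along it. In this *eigenvalue flow diagram* (EVFD), a common eigenvector of the kernels produces a straight line. Their method uses the diagram in the opposite direction: it infers the relation between the datasets from the trajectories.

This raises the question of how much the diagram knows. It could know rather little. Each eigenvalue mixes all the pairwise distances, the normalization of the kernels is nonlinear, and spectral problems often have several solutions.

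We show that, almost surely, the diagram loses nothing, and that this happens as soon as it has slightly more entries than the data have degrees of freedom. Counting parameters can at best suggest that finitely many datasets share a diagram. To obtain uniqueness, we compute a Jacobian at specially chosen sparse kernels and combine it with Ax's transcendence theorem.

The paper makes four contributions. (i) We prove that $d+1$ spectra on a uniform grid determine almost every dataset of latent dimension $d$, and that $d-1$ spectra do not (Theorem 6.1). This is the main result. (ii) For a diagram with $K$ trajectories, we find the required number of spectra to within one (Theorem 6.2). (iii) We prove that one trajectory determines a generic pair of SPD matrices (Theorem 5.2). (iv) We give a sharp condition under which a straight line anywhere in the diagram comes from a common eigenvector (Proposition 5.1).

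## 2 Related work

The common-manifold model goes back to the work on alternating diffusion [2]. The analysis in [1] and the perturbation theory of Shnitzer, Wu and Talmon [3] describe how common and nearly common eigenvectors behave along the geodesic. The closest converse is due to Arbel, Steinerberger and Talmon [4], who work with the path $\mathbf A^{1-t}\mathbf B^t$. They show that, generically, log-linearity of $\|\mathbf A^{1-t}\mathbf B^t v\|$ forces $v$ to be a common eigenvector, and they prove a stability bound for the top singular value. These results concern individual eigenvectors. We know of no earlier result that recovers the kernels or the data from the diagram.

Spectra of diffusion kernels also serve as signatures of single datasets [5]. Generic point clouds are known to be determined by unlabeled distances, by theorems of Boutin and Kemper [6] and of Gortler, Theran and Thurston [7]. In our problem no distance is observed. From rigidity theory we borrow the construction of a rigid graph one vertex at a time.

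For linear pencils, the inverse problem is the theory of determinantal representations of plane curves, due to Vinnikov and Helton–Vinnikov; see [8]. Our use of incommensurable exponents and of irreducibility has precedents for metric graphs, in work of Gutkin and Smilansky [9] and of Kurasov and Sarnak (see [10]). The argument that produces a constant vector in Appendix C is modeled on Ax's proof [11]. The last step of Appendix D is a standard generic-measurement argument (compare [12]).

## 3 Preliminaries

### 3.1 Geodesics of SPD matrices

The affine-invariant geodesic between SPD matrices $\mathbf K_1,\mathbf K_2$ of size $n$ is
$$\gamma(t)=\mathbf K_1^{1/2}\big(\mathbf K_1^{-1/2}\mathbf K_2\mathbf K_1^{-1/2}\big)^t\mathbf K_1^{1/2}.$$
Its eigenvalues $\mu_t^1\ge\dots\ge\mu_t^n$ form the EVFD. Write $\mathbf K_1^{-1/2}\mathbf K_2\mathbf K_1^{-1/2}=\mathbf Ve^{\Theta}\mathbf V^\top$, with $\mathbf V$ orthogonal and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$. We call the $\theta_i$ the *slopes*. With $\mathbf X=\mathbf K_1^{1/2}\mathbf V$ and $\mathbf G=\mathbf X^\top\mathbf X$, we have $\gamma(t)=\mathbf Xe^{t\Theta}\mathbf X^\top$. Every curve of this form with $\mathbf X$ invertible is a geodesic. Its characteristic polynomial is
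$$P(\mu,t)=\det(\mu\mathbf I-\mathbf Ge^{t\Theta})=\sum_{S\subseteq[n]}(-1)^{|S|}\det(\mathbf G_S)\,e^{t\theta(S)}\mu^{n-|S|},\tag{1}$$
where $[n]=\{1,\dots,n\}$, $\mathbf G_S$ is a principal submatrix, and $\theta(S)=\sum_{i\in S}\theta_i$.

### 3.2 Diffusion kernels

For distinct points $s_i$, let $w_{ij}=\exp(-\|s_i-s_j\|^2/\varepsilon)$. The two-step normalization of [13], used in [1], gives the SPD matrix
$$K_{ij}=\frac{w_{ij}}{\sqrt{q_iq_j}},\qquad q_i=\sum_j w_{ij}\frac{\rho_i}{\rho_j},\qquad \rho_i=\sum_jw_{ij}.\tag{2}$$
The vector $(\sqrt{q_i}/\rho_i)_i$ is an eigenvector with eigenvalue $1$. We keep $w_{ii}=1$ and regard $\mathbf K$ as a function of the off-diagonal weights $w$. Near $w=0$,
$$\mathbf K(w)=\mathbf I-\mathbf L(w)+O(|w|^2),\tag{3}$$
where $\mathbf L(w)$ is the graph Laplacian with weights $w$.

## 4 Problem formulation

A manifold or map is *Nash* if it is real analytic and semialgebraic. A *model* consists of a connected Nash manifold $\mathcal M$ of dimension $d\ge2$ and two Nash measurement functions $g_\nu:\mathcal M\to\mathbb R^{p_\nu}$, $\nu=1,2$, such that:

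- **(H1)** The map $(g_1,g_2)$ is an immersion at some point.
- **(H2)** For some $u,v\in\mathcal M$, the differentials in $u$ of $\|g_1(u)-g_1(v)\|^2$ and $\|g_2(u)-g_2(v)\|^2$ are linearly independent.

By analyticity, both conditions then hold almost everywhere. There are two main examples.

*The common-manifold model.* Here $\mathcal M=\mathcal M_x\times\mathcal M_y\times\mathcal M_z$, with factors of positive dimension, $g_1$ embeds $\mathcal M_x\times\mathcal M_y$, and $g_2$ embeds $\mathcal M_x\times\mathcal M_z$. This is the setting of [1], with Nash embeddings in place of isometric ones. It includes the rectangles and tori simulated there.

*The unconstrained model.* Here $\mathcal M=\mathbb R^{p_1}\times\mathbb R^{p_2}$ and the $g_\nu$ are the projections. This covers data from unknown manifolds observed with Gaussian noise, however small.

A point $u\in\mathcal M^n$ gives the *dataset* $s_i^{(\nu)}=g_\nu(u_i)$. We require the measurements in each modality to be distinct, so that (2) gives SPD kernels $\mathbf K_1,\mathbf K_2$. The two scales $\varepsilon$ are fixed and absorbed into the $g_\nu$. "Almost every dataset" refers to the volume on $\mathcal M^n$. Such statements hold with probability one under any sampling density, whatever the dependence between the latent variables.

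Two datasets are *equivalent* if they differ by an isometry of $\mathbb R^{p_1}$, an isometry of $\mathbb R^{p_2}$, and one permutation of the samples applied to both modalities. A list of eigenvalues *determines* a dataset if every dataset of the same model and size with the same list is equivalent to it.

Let $m$ be the dimension of the set of pairs of distance matrices that the model produces. We will see that
$$nd-d(d-1)\le m\le nd.\tag{4}$$

## 5 The diagram of a pair of kernels

### 5.1 Two toy examples

*A straight line need not be common.* Let $\gamma_0(t)$ be a $2\times2$ geodesic with determinant $1$, slopes $\pm h/2$, and non-commuting endpoints. The maps $\mathbf Y\mapsto\gamma_0(t)\mathbf Y\gamma_0(t)$ on symmetric matrices form a $3\times3$ geodesic with slopes $-h,0,h$. Its middle eigenvalue is identically $1$. The eigenvector is $v_1v_2^\top+v_2v_1^\top$, where $v_1,v_2$ are the eigenvectors of $\gamma_0(t)$. It spans different lines at the two endpoints.

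*Two pairs can share a diagram.* Let $\Theta=\operatorname{diag}(0,1,2,3)$ and
$$\mathbf G=\frac18\begin{pmatrix}8&2&2&0\\2&8&1&2\\2&1&8&2\\0&2&2&8\end{pmatrix},\qquad \mathbf G'=\frac18\begin{pmatrix}8&2&2&1\\2&8&0&2\\2&0&8&2\\1&2&2&8\end{pmatrix}.$$
The principal minors agree, except that those on $\{1,4\}$ and $\{2,3\}$ are exchanged. Since $\theta_1+\theta_4=\theta_2+\theta_3$, the diagrams agree by (1). The pairs are not orthogonally conjugate, because a pair with distinct slopes determines each $|G_{ij}|$.

### 5.2 Analysis

Both examples rely on an arithmetic relation between slopes. The following results show that this is the cause. All proofs are given in the Appendix.

**Proposition 5.1.** *Suppose that $\alpha e^{\beta t}$ is an eigenvalue of $\gamma(t)$ for infinitely many $t$. Then $\beta$ is a slope. If $\beta$ is not the midpoint of two distinct slopes, then $\mathbf K_1$ and $\mathbf K_2$ have a common eigenvector with eigenvalues $\alpha$ and $\alpha e^{\beta}$.*

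By the first example, after rescaling and taking a direct sum, the conclusion can fail whenever the slope $\beta$ is such a midpoint.

Call the slopes *non-resonant* if $\sum k_i\theta_i\ne0$ for every nonzero $k\in\mathbb Z^n$ with $\sum k_i=0$. Call a pair *generic* if its slopes are non-resonant and it has no common invariant subspace other than $0$ and $\mathbb R^n$. Almost every dataset with $n\ge3$, in every model, gives a generic pair (Lemma D.1).

**Theorem 5.2.** *Let $(\mathbf K_1,\mathbf K_2)$ be generic, and let $(\mathbf K_1',\mathbf K_2')$ be any SPD pair of the same size, with geodesic $\tilde\gamma$. If $\gamma(t)$ and $\tilde\gamma(t)$ share an eigenvalue for infinitely many $t$, then there is an orthogonal $\mathbf O$ with $\mathbf K_\nu'=\mathbf O\mathbf K_\nu\mathbf O^\top$ for $\nu=1,2$.*

In particular, an arbitrarily short piece of any one trajectory determines the pair.

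*Remark 5.3.* This separates the affine-invariant geometry from two alternatives discussed in [1]. The diagram of the linear path depends only on the plane curve $\det(x\mathbf I+y\mathbf K_1+z\mathbf K_2)=0$. When smooth, this curve has $2^{\binom{n-1}{2}}$ inequivalent real definite symmetric representations [8, Theorem 2.1]. So almost every linear diagram is shared by that many non-conjugate pairs. Taking logarithms gives the same conclusion for the log-Euclidean path.

## 6 Recovering the measurements

Theorem 5.2 leaves an unknown orthogonal matrix, which hides every individual affinity. The main theorem removes this ambiguity and uses only a few spectra.

**Theorem 6.1.** *Fix a model of dimension $d$, and let $n\ge3d^2$ and $N\ge d+1$. Almost every dataset is determined by the spectra of $\gamma(t_j)$ at $t_j=(j-1)/(N-1)$, $j=1,\dots,N$. For any choice of $d-1$ times, almost no dataset is determined by the spectra at those times.*

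The number $d+1$ cannot be lowered in general. In the unconstrained model with $p_1=p_2=1$, the grid with $d=2$ points consists of the endpoints, which do not see the alignment.

In practice only a few trajectories are plotted; in [1] they are those with indices $2,\dots,K+1$.

**Theorem 6.2.** *Fix a model of dimension $d$, let $n\ge3d^2$, and let $\mathcal K\subset[n]$ have $K$ elements, $1\le K\le n-d$. Consider the eigenvalues $\mu^k_{t_j}$ for $k\in\mathcal K$ and $j=1,\dots,N$.*

*(a) If $N\ge m/K+1$, they determine almost every dataset, for almost every $(t_1,\dots,t_N)\in[0,1]^N$.*

*(b) If $N<m/K$, then for every choice of times, almost every dataset shares them with a continuum of inequivalent datasets.*

For example, the flat-manifold simulation of [1] has $d=3$, $n=1000$ and $K=20$. The four spectra at $t=0,\frac13,\frac23,1$ almost surely determine the dataset. The twenty plotted eigenvalues do so at $151$ generic times, and they never do so at $149$.

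*Remark 6.3.* The proof of Theorem 6.1 uses only the endpoints of the path, its algebraic dependence on them, and its first-order expansion at the identity. It therefore applies to linear interpolation as well. In that case the Gaussian structure of the kernels resolves the ambiguity of Remark 5.3.

## 7 Conclusions

We showed that the eigenvalue flow diagram is almost surely a lossless description of two aligned datasets, at essentially the smallest possible size. The eigenvectors of the kernels, and the embeddings built from them, are determined by it up to relabeling.

These are uniqueness theorems for exact eigenvalues. They give no stability estimate uniform in $n$ and no efficient reconstruction algorithm, and they do not cover the fixed-rank approximation of the geodesic used numerically in [1]. It also remains open whether smooth models can replace Nash models, and whether $d$ spectra suffice when $d\ge3$.

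# Appendix

## A Additional background

**Exponential sums.** These are the finite sums $\sum b_je^{\beta_jt}$ with real $b_j,\beta_j$. A nonzero one has finitely many real zeros.

**Nash functions [14].** A Nash function on a connected open semialgebraic set is algebraic over the rational functions. If it is nonzero, its zeros lie in the zero set of a nonzero polynomial, namely the constant term of its minimal equation.

**Ax's theorem [11].** Let $y_1,\dots,y_k$ be analytic functions on a connected manifold, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+\operatorname{rank}(dy),$$
where the rank is the generic rank of the Jacobian.

**Definable sets [15].** A set or map is *definable* if it is described by a first-order formula involving real polynomials and the exponential function. A definable set is a finite union of analytic cells, on each of which a given definable map may be taken to be analytic. Definable maps do not increase dimension, and a definable surjection has a definable section.

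## B Proofs for Section 5

**Proof of Proposition 5.1.** Rescaling the two kernels, assume $\alpha=1$ and $\beta=0$. The exponential sum $\det(\mathbf G^{-1}-e^{t\Theta})$ vanishes identically. By linear algebra over the field of quotients of exponential sums, there is a nonzero vector $y(t)$ of exponential sums with
$$b(t):=\mathbf G^{-1}y(t)=e^{t\Theta}y(t).$$
Multiply by an exponential so that $y(t)\to\bar y\ne0$ as $t\to+\infty$. Then $b(t)\to\bar b=\mathbf G^{-1}\bar y$. We have $\bar y_i=0$ if $\theta_i>0$, $\bar b_i=0$ if $\theta_i<0$, and $b_i=y_i$ if $\theta_i=0$. Thus $0<\langle\bar y,\bar b\rangle=\sum_{\theta_i=0}\bar y_i^2$, so $0$ is a slope.

Since $\mathbf G$ is symmetric, $\langle\bar y,b(t)\rangle=\langle\bar b,y(t)\rangle$. The terms with $\theta_i=0$ cancel, leaving
$$\sum_{\theta_i<0}\bar y_i\,y_i(t)\,e^{-t|\theta_i|}=\sum_{\theta_i>0}\bar b_i\,b_i(t)\,e^{-t\theta_i}.$$
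If some $\bar y_i$ on the left is nonzero, the left side is asymptotic to $Ce^{-th}$, where $C>0$ and $h$ is the least $|\theta_i|$ among such indices. The same holds on the right. No $h>0$ has both $h$ and $-h$ as slopes, so all these $\bar y_i$ and $\bar b_i$ vanish. Hence $\Theta\bar y=0$ and $\mathbf G\bar y=\bar y$. The vector $\mathbf X\bar y$ is then fixed by every $\gamma(t)$. ∎

Call $\mathbf G$ *connected* if the graph of its nonzero off-diagonal entries is connected. This holds for a generic pair, since a component would index columns of $\mathbf X$ spanning a common invariant subspace.

**Lemma B.1.** *If $\mathbf G$ is connected and the slopes are non-resonant, then $P$ is irreducible in $\mu$ over the field of quotients of exponential sums.*

*Proof.* Suppose $P$ has a monic factor of degree $0<k<n$. The exponential sums with exponents in a finitely generated group form a Laurent polynomial ring. By Gauss's lemma, the factor and its cofactor have exponential sums as coefficients. The constant term of the factor divides $\det(\mathbf G)e^{t\operatorname{tr}\Theta}$, so it is a single exponential.

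Thus some $\alpha e^{\beta t}$ is, for all $t$, an eigenvalue of the exterior power $\wedge^k\gamma(t)$. This is a geodesic with Gram matrix $\wedge^k\mathbf G$ and slopes $\theta(S)$, $|S|=k$. By non-resonance, these slopes are distinct and none is the midpoint of two others. The preceding proof shows that some coordinate vector, indexed by a set $S$, is an eigenvector of $\wedge^k\mathbf G$. So $\mathbf G$ preserves $\mathbb R^S$, contradicting connectedness. ∎

**Proof of Theorem 5.2.** Mark the quantities of the second pair with primes. The resultant of $P$ and $P'$ in $\mu$ is an exponential sum with infinitely many zeros, so it vanishes. Lemma B.1 gives $P=P'$.

The coefficient of $\mu^{n-1}$ in (1) shows that $\Theta'=\Theta$ after reordering. By non-resonance, the other coefficients give $\det\mathbf G_S=\det\mathbf G'_S$ for all $S$. Real symmetric matrices with equal principal minors are conjugate by a diagonal sign matrix [16], so $\mathbf G=\Sigma\mathbf G'\Sigma$. Then $\mathbf X'\Sigma$ and $\mathbf X$ have the same Gram matrix, and $\mathbf X'\Sigma=\mathbf O\mathbf X$ with $\mathbf O$ orthogonal. Hence $\tilde\gamma(t)=\mathbf O\gamma(t)\mathbf O^\top$. ∎

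## C Proof of Theorem 6.1

### C.1 Separating weights from distances

Index the samples by $0,\dots,n-1$. An *edge* $e=(\nu,ij)$ consists of a modality and an unordered pair of distinct samples. Let $\mathcal E$ be the set of edges, and put $a_e=\|g_\nu(u_i)-g_\nu(u_j)\|^2$. The vectors $a$ of all datasets form a semialgebraic set $\mathcal A\subset\mathbb R^{\mathcal E}$ of dimension $m$. Two datasets are equivalent exactly when their vectors differ by a relabeling of the samples.

A *patch* is a nonempty connected semialgebraic open subset of $\mathcal A$ that is the graph of a Nash map over an open set in $m$ of the coordinates. We denote these coordinates by $x_1,\dots,x_m$. Finitely many patches cover $\mathcal A$ up to a set of lower dimension. The map $u\mapsto a$ has rank $m$ almost everywhere, so it suffices to prove statements for almost every $a$ in each patch.

Write $w(a)=\exp(-a)$ entrywise, and let $\circ$ denote the entrywise product. Let $\mathcal W_+$ be the convex open set of positive $w=(w_1,w_2)\in\mathbb R^{\mathcal E}$ whose two affinity matrices are SPD. Let $\mathcal W$ be its union with a small ball around $0$; this is a connected open semialgebraic set. Define
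$$f(w)=\big(\sigma_k(\mathbf I-\gamma(t_j))\big)_{k\le n,\ j\le N},\qquad w\in\mathcal W,$$
where $\sigma_k$ is the $k$th elementary symmetric function of the eigenvalues. Knowing $f$ is the same as knowing the $N$ spectra. Since the $t_j$ are rational, $f$ is Nash.

**Lemma C.1.** *On a patch $U$, the $a_e$ are linearly independent modulo constants, and the $w_e(a)$ are algebraically independent over $\mathbb R(a)$. Consequently, if $\mathcal W'\supset w(U)$ is a connected open semialgebraic set and $F$ is a nonzero Nash function on $U\times\mathcal W'$, then $F(a,w(a))\ne0$ for almost every $a\in U$.*

*Proof.* If $\sum\alpha_ea_e$ is constant on $U$, it is constant on an open subset of $\mathcal M^n$, hence on all of $\mathcal M^n$. Taking all $u_i$ equal shows that the constant is $0$. Now let $u_i$ take one value on a set $S$ and another off $S$. By (H2), in each modality the sum $\operatorname{cut}(S)$ of the coefficients of the edges leaving $S$ is zero. Hence
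$$2\alpha_{ij}=\operatorname{cut}(\{i\})+\operatorname{cut}(\{j\})-\operatorname{cut}(\{i,j\})=0.$$
Ax's theorem now gives $\operatorname{trdeg}\mathbb R(a,w)\ge|\mathcal E|+m$, while $\operatorname{trdeg}\mathbb R(a)=m$. Finally, the zeros of $F$ lie in those of a nonzero polynomial in $(x,w)$, so the analytic function $F(a,w(a))$ is not identically zero. ∎

We may therefore check a rank condition at weights unrelated to the distances, including zero and negative weights.

### C.2 The Jacobian at sparse kernels

Call $\Gamma\subset\mathcal E$ *admissible* if, after a relabeling of the samples:

- it contains both $(1,0i)$ and $(2,0i)$ for every $i\ge1$;
- it contains at most one of $(1,ij)$ and $(2,ij)$ when $i,j\ge1$;
- each $j$ is joined to at most $d-1$ samples $i$ with $1\le i<j$.

**Lemma C.2.** *If $\Gamma$ is admissible, there is $w\in\mathcal W$ with support exactly $\Gamma$ such that $df_w$ is injective on $\mathbb R^\Gamma$.*

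*Proof.* Let $\mathbf C_\nu$ be $\mathbf L(w_\nu)$ with row and column $0$ deleted. This identifies $\mathbb R^\Gamma$ with the pairs of symmetric matrices having arbitrary diagonals and off-diagonal supports prescribed by $\Gamma$. Put
$$\mathbf C(t)=(1-t)\mathbf C_1+t\mathbf C_2,\qquad \mathbf L_t=(1-t)\mathbf L(w_1)+t\mathbf L(w_2).$$
We show in turn that three maps on $\mathbb R^\Gamma$ are immersions at some point.

*The leading principal minors of the $\mathbf C(t_j)$.* It is equivalent to use the pivots $\pi_k(t)=\det\mathbf C(t)_{[k]}/\det\mathbf C(t)_{[k-1]}$. Group the parameters by rows of the lower triangles. As $\pi_k$ depends only on rows up to $k$, the Jacobian is block triangular. Its entries are rational functions, so it suffices to make each diagonal block injective at some point.

For block $k$, take $\mathbf C(t)_{[k-1]}=\operatorname{diag}(t+1,\dots,t+k-1)$, and set the permitted off-diagonal entries of row $k$ equal to $1$. By the Schur complement formula, the derivatives of $\pi_k$ in the parameters of row $k$ are
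$$1-t,\qquad t,\qquad -\frac{2\chi_l(t)^2}{t+l}.$$
Here $l$ runs over at most $d-1$ distinct positive integers, and $\chi_l(t)$ is $1-t$ or $t$. The poles are distinct, so a nontrivial combination is a nonzero rational function. Its numerator has degree at most $d$, so it cannot vanish at $N\ge d+1$ points.

*The functions $\sigma_k(\mathbf L_{t_j})$.* With $\mathbf B=(-\mathbf 1\mid\mathbf I)$ we have $\mathbf L_t=\mathbf B^\top\mathbf C(t)\mathbf B$. By Cauchy–Binet,
$$\sigma_k(\mathbf L_t)=\sum_{|S|=|T|=k}\det\mathbf C(t)_{S,T}\,\det(\mathbf I+\mathbf 1\mathbf 1^\top)_{T,S}.$$
Apply the linear automorphism $\mathbf C_\nu\mapsto\Lambda\mathbf C_\nu\Lambda$, where $\Lambda=\operatorname{diag}(\eta,\eta^2,\dots,\eta^{n-1})$, and divide by $\eta^{k(k+1)}$. As $\eta\to0$, the resulting polynomial tends coefficientwise to $(k+1)\det\mathbf C(t)_{[k]}$. So this map is also an immersion somewhere.

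*The map $f$.* By (3), $\gamma(t)=\mathbf I-\mathbf L_t+O(|w|^2)$. Replace $w$ by $\tau w$ and divide $\sigma_k$ by $\tau^k$. As $\tau\to0$, the result tends to $\sigma_k(\mathbf L_{t_j})$, together with its derivatives. So $f|_{\mathbb R^\Gamma}$ is an immersion at some small $w$. This is an open condition, so we may take all coordinates in $\Gamma$ to be nonzero. ∎

### C.3 A rigid admissible graph

Velocities $\dot u_i\in T_{u_i}\mathcal M$ induce derivatives $\dot a_e$. A *flex* of a set of samples is a choice of velocities on it with $\dot a_e=0$ for all edges inside it, in both modalities.

**Lemma C.3.** *Let $n\ge3d^2$ and $0\ne c\in\mathbb R^{\mathcal E}$. For almost every $u\in\mathcal M^n$ there is an admissible $\Gamma$ with the following property: if $\dot a_e=\lambda c_e$ for all $e\in\Gamma$, then $\lambda=0$ and $\dot a=0$.*

*Proof.* Throughout, we discard null sets so that all the linear systems considered have their generic rank.

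*Attaching a sample.* Take a point $v_0$ where (H1) holds and where (H2) holds for some second point. The differentials at $v_0$ of the functions $\|g_\nu(\cdot)-g_\nu(v)\|^2$, for $\nu=1,2$ and $v\in\mathcal M$, span the cotangent space. Indeed, if all of them kill $\xi$, then $dg_\nu(\xi)$ is orthogonal to every $g_\nu(v)-g_\nu(v_0)$, hence to itself, and $\xi=0$.

Extend the two differentials in (H2) to a basis of this form. By analyticity, there are fixed modalities $\nu_1,\dots,\nu_{d-2}$ with the following property. For distinct samples $i,l_0,\dots,l_{d-2}$, the velocity $\dot u_i$ is determined by the velocities at $l_0,\dots,l_{d-2}$ and by $\dot a$ on the edges
$$(1,il_0),\quad(2,il_0),\quad(\nu_1,il_1),\ \dots,\ (\nu_{d-2},il_{d-2}).$$
We say that these edges *attach* $i$ to $(l_0,\dots,l_{d-2})$.

*Extending flexes.* Let $\kappa(s)$ be the dimension of the space of flexes of $s$ samples. For $s\ge d-1$, restriction from $s+1$ samples to $s$ is injective. So $\kappa$ is non-increasing in this range, and $\kappa(d-1)\le d(d-1)$. Since $m=nd-\kappa(n)$, this proves (4). It also gives an $r$ with
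$$d-1\le r\le(d-1)(2d+1),\qquad\kappa(r+2)=\kappa(r).$$
Every flex of a set $Q$ of $r$ samples thus extends to $Q\cup\{i,j\}$, for all $i,j$. Its extension to each single sample is unique, so it extends to a flex of all $n$ samples.

*Detecting $c$.* Fix $e_0=(\nu,i_0j_0)$ with $c_{e_0}\ne0$, and a set $Q$ of $r$ other samples. We claim that for almost every $u$, no velocities on $Q\cup\{i_0,j_0\}$ satisfy $\dot a_e=c_e$ on $e_0$ and on all edges of this set that meet $Q$.

Fix generic positions on $Q$, and fix one solution of the equations inside $Q$; if there is none, the claim holds. Subtracting a flex, we may assume that any solution agrees with this one on $Q$. Attaching $i_0$ and $j_0$ to samples of $Q$ gives $\dot u_{i_0}=Y(u_{i_0})$ and $\dot u_{j_0}=Z(u_{j_0})$, for meromorphic vector fields $Y,Z$ on $\mathcal M$. Then
$$\dot a_{e_0}=2\big\langle g_\nu(u_{i_0})-g_\nu(u_{j_0}),\ dg_\nu Y(u_{i_0})-dg_\nu Z(u_{j_0})\big\rangle$$
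is meromorphic on $\mathcal M^2$. It vanishes at the diagonal points where $Y$ and $Z$ are regular. It therefore differs from $c_{e_0}$ almost everywhere, and the claim follows from Fubini's theorem.

*The graph.* Order the samples as $0,A,B,R$, where $|A|=|B|=d-2$ and $i_0<j_0$ are the first two elements of $R$. Take all edges at $0$. Attach each sample of $B$ to $(0,A)$, and each sample of $R$ to $(0,B)$. A solution $(\lambda,\dot u)$ of $\dot a_e=\lambda c_e$ on these edges is determined by $\lambda$ and the velocities on $\{0\}\cup A$. The solution space thus has dimension at most $1+d(d-1)$.

Add $e_0$ and mark $j_0$. Then, as long as possible, add an edge that lowers this dimension and joins an unmarked $j\in R$ to some $i<j$ in $A\cup R$, and mark $j$. The resulting $\Gamma$ is admissible. At most $1+d(d-1)$ samples other than $j_0$ are marked, and
$$|R|=n-2d+3\ge 3+d(d-1)+(d-1)(2d+1).$$
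So $R\setminus\{i_0,j_0\}$ contains a set $Q$ of $r$ unmarked samples.

Since the process has stopped, every solution satisfies $\dot a_e=\lambda c_e$ on all edges inside $Q$ and from $Q$ to $\{0,i_0,j_0\}\cup A$. The claim gives $\lambda=0$. Hence $\dot u$ is a flex on $Q$. Subtract the extension of this flex to all samples. The difference vanishes on $Q$, then on $\{0\}\cup A$ by attachment to $Q$, and then everywhere. Thus $\dot a=0$. ∎

**Proposition C.4.** *Let $U$ be a patch and $0\ne c\in\mathbb R^{\mathcal E}$. For almost every $a\in U$, with $w=w(a)$, the map*
$$\mathbb R\times T_aU\ni(\lambda,\dot a)\longmapsto df_w\big(w\circ(\lambda c-\dot a)\big)$$
*is injective. In particular, $a\mapsto f(w(a))$ is an immersion almost everywhere.*

*Proof.* Injectivity is the non-vanishing of a Nash function on $U\times\mathcal W$, namely the sum of the squared maximal minors. By Lemma C.1, it suffices to find one point $(a,w)$ where it holds. Choose $u$ as in Lemma C.3 such that $a(u)\in U$ and $u\mapsto a$ has rank $m$ there. For the resulting $\Gamma$, take $w$ from Lemma C.2. An element of the kernel satisfies $\dot a_e=\lambda c_e$ on $\Gamma$, so it is zero. ∎

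### C.4 From local to global uniqueness

**Proof of Theorem 6.1.** *Step 1: an analytic family of competitors.* The set of $a\in\mathcal A$ that share $f$ with an inequivalent vector is definable. Suppose it has dimension $m$. Then there are a patch $U$ and an analytic definable map $a\mapsto a'$ from $U$ to $\mathcal A$ such that $a'$ is never equivalent to $a$, and
$$f(w)=f(w'),\qquad w=w(a),\quad w'=w(a').$$
By Proposition C.4 we may shrink $U$ so that $m$ components $f_1,\dots,f_m$ of $f(w)$ are coordinates on it. Then $a\mapsto a'$ is an immersion. After shrinking again, it is a diffeomorphism onto an open subset of a patch.

*Step 2: the two function fields agree.* In the field of quotients of analytic functions on $U$, let $E$ and $E'$ be the subfields of elements algebraic over $\mathbb R(a,w)$ and $\mathbb R(a',w')$, respectively. By Lemma C.1 both have transcendence degree $m+|\mathcal E|$. Both contain the components of $f(w)$.

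The field $E$ is closed under each $\partial/\partial x_i$, because $a$ is algebraic in $x$ and $\partial w=-w\circ\partial a$. The Jacobian of $(f_1,\dots,f_m)$ in $x$ has entries in $E$. So $E$ is also closed under each $\partial_i=\partial/\partial f_i$. The same holds for $E'$, and therefore for $E\cap E'$.

Let $\mathcal D$ be the $E$-vector space of derivations of $E$ that vanish on $E\cap E'$. For any derivation $\delta$ of $E$, put
$$\omega(\delta)=\big(\delta w_e/w_e+\delta a_e\big)_{e\in\mathcal E}\in E^{\mathcal E}.$$
Derivations over $\mathbb R$ obey the chain rule for algebraic functions, as one sees by differentiating the minimal equation. So for $\delta\in\mathcal D$, the vector $\delta a=\sum_i(\delta x_i)\,\partial a/\partial x_i$ is a meromorphic vector field tangent to $U$, and
$$0=\delta f(w)=df_w\big(w\circ(\omega(\delta)-\delta a)\big).\tag{5}$$
If $\omega(\delta)=0$, then (5) and Proposition C.4 give $\delta a=0$, hence $\delta w=0$ and $\delta=0$.

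Suppose $\mathcal D\ne0$, so that $\omega(\mathcal D)\ne0$. For $\delta\in\mathcal D$ the commutator $[\partial_i,\delta]$ lies in $\mathcal D$. Since $\omega(\partial_i)=0$, direct computation gives
$$\omega([\partial_i,\delta])=\partial_i\omega(\delta)-\delta\omega(\partial_i)=\partial_i\omega(\delta).$$
Thus $\omega(\mathcal D)$ is closed under every $\partial_i$. Choose in it a nonzero vector $c$ of minimal support, scaled to have a coordinate equal to $1$. Each $\partial_ic$ has smaller support, so it vanishes. Hence $c$ is a nonzero *constant* vector, and (5) contradicts Proposition C.4.

So $\mathcal D=0$. In characteristic zero this means that $E$ is algebraic over $E\cap E'$, and so $E\subset E'$. The transcendence degrees agree, and hence $E=E'$.

*Step 3: the competitor is a relabeling.* Both $a'_e$ and $\exp(-a_e')$ lie in $E$. If $a'_e$ and the coordinates of $a$ were linearly independent over $\mathbb Q$ modulo constants, Ax's theorem would give $\operatorname{trdeg}E>m+|\mathcal E|$. Therefore $w'=\psi(w)$, where each $\psi_e$ is a positive constant times a monomial with rational exponents. Write $\psi=(\psi_1,\psi_2)$ for the two modalities.

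For positive weights $v$ in one modality, set
$$T(v)=n-\operatorname{tr}\mathbf K(v)=\sum_i(1-1/q_i).$$
By (2), $q_i\ge1$ and $q_i+q_j-2\ge2v_{ij}$. So $T(v)\to0$ if and only if $v\to0$, and in that limit $T(v)\sim2\sum_{i<j}v_{ij}$. Since $t=0$ is on the grid, $T(\psi_1(w))=T(w_1)$ on $w(U)$. By Lemma C.1 this identity holds for all positive $w$.

For fixed small $w_1$, the identity shows that the monomials in $\psi_1$ are bounded as $w_2$ varies. So they do not involve $w_2$. Replacing $w_1$ by $\tau w_1$ and letting $\tau\to0$ gives
$$\sum_e\tau^{\deg\psi_e-1}\psi_e(w_1)\longrightarrow\sum_ew_e,$$
with both sums over the first modality. All terms are positive, so the monomials of degree one sum to $\sum_ew_e$. Distinct monomials are linearly independent, and there are only $\binom n2$ terms. Hence $\psi_1$ permutes the coordinates of $w_1$, by a permutation $\varphi_1$ of the pairs of samples. The time $t=1$ gives a permutation $\varphi_2$ in the same way.

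By Lemma C.1, $f(\psi(w))=f(w)$ on the convex set $\mathcal W_+\cap\psi^{-1}(\mathcal W_+)$, which contains all small positive $w$. As $N\ge3$, the grid contains some $0<t<1$. So $\psi$ preserves $\operatorname{tr}(\mathbf I-\gamma(t))^2$, and hence its quadratic part $\operatorname{tr}\mathbf L_t^2$. In this quadratic form, the coefficient of $w_{(1,ij)}w_{(2,kl)}$ is $2t(1-t)$ times $4$, $1$ or $0$, according to whether the pairs $ij$ and $kl$ are equal, share one sample, or are disjoint.

Thus $\varphi_1=\varphi_2$, and this permutation is an automorphism of the line graph of the complete graph. For $n\ge5$, every such automorphism comes from a permutation of the vertices [17]. So $a'$ is equivalent to $a$, a contradiction.

*The lower bound.* By (4), $d-1$ spectra consist of $n(d-1)<m$ numbers. A definable map from $\mathcal A$ to a space of dimension less than $m$ is analytic and of constant rank near almost every point. Its fiber through such a point has positive dimension, whereas equivalence classes in $\mathcal A$ are finite. ∎

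## D Proof of Theorem 6.2

**Lemma D.1.** *For $n\ge3$, almost every dataset gives a generic pair.*

*Proof.* By Lemma C.1, it suffices to cover the non-generic $w\in\mathcal W$ by the zero sets of countably many nonzero Nash functions.

For nonzero $k\in\mathbb Z^n$ with $\sum k_i=0$, consider
$$\prod_{\pi\in S_n}\Big(\exp\Big(\sum_ik_i\theta_{\pi(i)}\Big)-1\Big).$$
This is a symmetric Laurent polynomial in the eigenvalues of $\mathbf K_1^{-1}\mathbf K_2$, so it is Nash. At $\tau w$, the slopes are $\tau$ times the eigenvalues of $\mathbf L(w_1)-\mathbf L(w_2)$, up to $O(\tau^2)$. This difference can be any symmetric matrix that kills $\mathbf 1$. Choose its other $n-1$ eigenvalues to be linearly independent over $\mathbb Q$. Then the product is nonzero for small $\tau>0$.

A pair has a nontrivial common invariant subspace exactly when a non-scalar symmetric matrix commutes with both kernels. This is a polynomial condition on their entries, so one example violating it suffices. Put weight $\tau$ on the path $0,1,\dots,n-1$ in the first modality, and on the single pair $01$ in the second. Then $\mathbf K_2=\mathbf I-\frac{\tau}{1+\tau}bb^\top$, where $b=(1,-1,0,\dots,0)^\top$. A nontrivial common invariant subspace, or its orthogonal complement, would contain an eigenvector of $\mathbf K_1$ orthogonal to $b$.

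There is none for small $\tau>0$. The top eigenvector has entries $1-\frac{\tau}{2}\deg(i)+O(\tau^2)$, and $\deg(0)\ne\deg(1)$. The others tend to eigenvectors $v$ of the path Laplacian with simple eigenvalues $\lambda>0$, and these satisfy $v_0-v_1=\lambda v_0\ne0$. ∎

**Lemma D.2.** *If $\mathbf G$ is SPD and connected, then $\det(\mu\mathbf I-\mathbf G\operatorname{diag}(z))$ has Galois group $S_n$ over $\mathbb R(z_1,\dots,z_n)$.*

*Proof.* Order the indices so that every $\mathbf G_{[k]}$ is connected, and let $P_k$ be the corresponding polynomial. Lemma B.1, with $z_i=e^{t\theta_i}$ and rationally independent $\theta_i$, shows that each $P_k$ is irreducible. Setting $z_k=0$ turns $P_k$ into the separable polynomial $\mu P_{k-1}$. The Galois group of a separable specialization embeds, as a permutation group, in the original group [18, VII.2]. By induction, the group of $P_k$ contains $S_{k-1}$ fixing a root. Being transitive, it is $S_k$. ∎

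**Proof of Theorem 6.2.** Part (b) follows from the lower-bound argument in C.4, since $KN<m$. For (a), put $N'=N-1$. By (4), $m>d(n-d)\ge dK$, so $N'\ge m/K$ implies $N'\ge d+1$.

*Step 1: local uniqueness from $N'$ times.* Fix $a$ in a patch such that its pair is generic and the immersion statement of Proposition C.4 holds for the grid with $N'$ points. Multiplying $\mathbf K_2$ by a constant only rescales each spectrum, so we may assume that the slopes are rationally independent. Then $t$ and the $e^{t\theta_i}$ are algebraically independent. By Lemma D.2, $P$ has Galois group $S_n$ over $\mathbb F=\mathbb R(t,e^{t\theta_1},\dots,e^{t\theta_n})$.

The discriminant of $P$ has finitely many zeros. They split $[0,1]$ into intervals on which the eigenvalues are simple. There, the differential of $\mu_t^k$ with respect to $a$ is
$$\xi_k(t)=-\frac{d_aP}{\partial_\mu P}(\mu_t^k,t).$$
Since the slopes are distinct, $\Theta$ and $\mathbf G$ can be chosen analytically near $a$. So by (1), $\xi_k(t)$ is a rational function of $\mu_t^k$ over $\mathbb F$, the same for all $k$.

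The differentials of the coefficients of $P$ are analytic in $t$, and on the grid they span the cotangent space at $a$. Hence the $\xi_k(t_j)$, $k\in[n]$, $j\in[N']$, span it for almost all times.

Consider the determinant of $m$ of these covectors, of which $k_j$ are taken at time $t_j$. With the other times fixed, it is a rational expression over $\mathbb F$ in $k_j$ distinct roots of $P(\cdot,t_j)$. All such tuples of roots are conjugate, on all the intervals. Therefore, whether the determinant vanishes identically on a product of intervals depends only on the counts $(k_1,\dots,k_{N'})$. By symmetry it does not depend on their order. Call the chosen set a *basis* if the determinant does not vanish identically.

Take a basis that minimizes $\sum k_j^2$. Suppose, say, that $k_1\ge k_2+2$. Represent this basis, and the one with $k_1$ and $k_2$ interchanged, by initial segments of indices at each time. Apply the Steinitz exchange lemma over the field of meromorphic functions of the times. It replaces $\xi_{k_1}(t_1)$ in the first basis by a covector at $t_2$, and this lowers $\sum k_j^2$.

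So the counts differ by at most one, and $k_j\le\lceil m/N'\rceil\le K$. We may thus take all indices from $\mathcal K$. By Fubini's theorem, for almost every $(t_1,\dots,t_{N'})$ the map
$$\Psi:a\longmapsto(\mu^k_{t_j})_{k\in\mathcal K,\ j\le N'}$$
is an immersion at almost every $a$.

*Step 2: the last time.* Fix such times. There is a definable set $\mathcal Y\subset\mathcal A$ of dimension less than $m$ outside which $\mathcal A$ is covered by patches and $\Psi$ is an immersion. Then $\Psi(\mathcal Y)$ has dimension less than $m$. So does $\Psi^{-1}(\Psi(\mathcal Y))$, because $\Psi$ is locally injective off $\mathcal Y$. Hence, for almost every $a$, the fiber of $\Psi$ through $a$ avoids $\mathcal Y$. It is discrete, and therefore countable.

Assume also that $a$ gives a generic pair and satisfies the conclusion of Theorem 6.1. An inequivalent $a'$ in its fiber has a different full diagram. By Theorem 5.2, the two diagrams share an eigenvalue at only finitely many times. Any $t_N$ outside a countable set therefore separates $a$ from all such $a'$. The exceptional set of $(a,t_1,\dots,t_N)$ is definable, hence measurable, and Fubini's theorem completes the proof. ∎
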